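\documentclass[oneside]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Exact Budget Balance in Deterministic Single-Good Auctions with Bounded Values: A Square-Root Law up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study truthful auctions of one good among $n$ bidders with quasi-linear utilities and values in $[0,1]$, in which the payments add up to exactly zero at every bid vector.
We prove that the least worst-case additive welfare loss of a deterministic auction of this kind lies between $c/\sqrt n$ and $C\sqrt{(\log n)/n}$.
The lower bound is an imbalance criterion: if the outcome is always within $c/\sqrt n$ of the best one, then the sum of the payments is not constant on an explicit finite set of bids.
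It assumes no symmetry and no formula for the price, and it also covers lotteries that meet the guarantee at every draw.
The upper bound is attained by a deterministic auction that is moreover individually rational.
\end{abstract}

\section{Introduction}
A group that uses an auction to assign a good to one of its members would like the money to stay within the group.
The Vickrey auction cannot achieve this, whatever rebates are added to it without harming truthfulness \cite{GL}.
Caminati, Kerber and Rowat \cite{CKR} asked how far this depends on the second-price formula.
They gave a criterion for imbalance that treats the price as an unknown function and exhibits a finite set of bids on which balance fails.
Their criterion needs symmetric fees and exact equalities between prices at different bid vectors, so it says nothing about a general auction that only approximates the Vickrey outcome.

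We replace these hypotheses by an economic one: the outcome is always within $\eps$ of the best one.
For one good and $n$ bidders with values in $[0,1]$, we find the value of $\eps$ at which balance becomes compatible with truthfulness.
It is $1/\sqrt n$, up to a factor of order $\sqrt{\log n}$.
Below this value, every truthful auction is imbalanced on one explicit finite set.
Above it, there is a truthful auction that is deterministic, individually rational and exactly balanced.

The proofs are self-contained. Unlike those of \cite{CKR}, they have not been checked by a theorem prover.

\subsection{Structure of the paper}
Section~\ref{s:statement} gives the definitions, the two theorems and their relation to earlier work.
Section~\ref{s:idea} explains informally where the square root comes from, and Section~\ref{s:lower} turns this explanation into the imbalance criterion.
Section~\ref{s:example} introduces a local repair of a coarse Vickrey auction and applies it to two bidders.
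Section~\ref{s:general} combines many such repairs to obtain exact balance, and Section~\ref{s:rebates} shows that the rebates can be made nonnegative.

\subsection{Notations}
\begin{itemize}
\item The bidders are $N=\{1,\dots,n\}$, with $n\ge2$. For a bid vector $b$, the vector $b_{-i}$ omits the bid of $i$, and $(y,b_{-i})$ replaces it by $y$.
\item $\one[\cdot]$ is the indicator of a condition, and $[y]_j$ abbreviates $\one[b_j<y]$. Thus $[0]_j=0$ and $[\infty]_j=1$.
\item A \emph{box} is a function $\prod_j\one[b_j\in I_j]$, where each $I_j$ is a possibly empty interval.
\item A function of $b$ is \emph{decomposable} if it has the form $\sum_i h_i(b_{-i})$. We write $f\equiv g$ when $f-g$ is decomposable. Adding a constant to one factor of a product $\prod_j f_j(b_j)$ changes the product by a decomposable function.
\end{itemize}

\section{Statement of the main result}\label{s:statement}
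An \emph{auction} assigns to each $b\in[0,1]^n$ winning probabilities $x_i(b)\ge0$, with sum at most $1$, and expected payments $p_i(b)$.
It is \emph{deterministic} if every $x_i(b)$ is $0$ or $1$.
It is \emph{truthful} if, for all $i$, $b$ and $y$,
\[
b_i\,x_i(b)-p_i(b)\ \ge\ b_i\,x_i(y,b_{-i})-p_i(y,b_{-i}).
\]
It is \emph{individually rational} if the left side is never negative, and \emph{balanced} if $\sum_ip_i(b)=0$ for every $b$.

\begin{definition}
An auction is \emph{$\eps$-efficient} if $x_i(b)=0$ whenever $b_i<\max_jb_j-\eps$, and $\sum_ix_i(b)=1$ whenever $\max_jb_j>\eps$.
\end{definition}

For a deterministic balanced auction, this says exactly that the total utility of the bidders is always at least $\max_jb_j-\eps$.

\begin{theorem}\label{t:lower}
For each $n\ge2$ there is a finite set $X\subset[0,1]^n$ with the following property.
If an auction is truthful and $\eps$-efficient with $\eps\le1/(2\cdot10^6\sqrt n)$, then $\sum_ip_i$ is not constant on $X$.
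\end{theorem}

\begin{theorem}\label{t:upper}
There is an absolute constant $C$ such that, for each $n\ge2$, some deterministic auction on $[0,1]^n$ is truthful, individually rational, balanced and $\eps$-efficient with $\eps\le C\sqrt{(\log n)/n}$.
\end{theorem}

Much smaller losses are possible if one of the requirements is relaxed.
Guo and Conitzer \cite{GC} and Moulin \cite{Mou} keep the efficient allocation and destroy an exponentially small amount of money.
Green and Laffont \cite{GL} obtain exact balance by excluding a random bidder, at an expected loss of at most $1/n$.
The ranking mechanisms of Long, Mishra and Sharma \cite{LMS}, which are the closest earlier work, reduce this expected loss to an exponentially small one.
These lotteries sometimes give the good to a bidder of very low value.
By Theorem~\ref{t:lower}, every truthful balanced lottery must sometimes lose an amount of order $1/\sqrt n$.

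The published results on deterministic balanced mechanisms point towards rigidity.
Trade between two parties leads to posted prices \cite{HR}.
For one good that must be allocated, truthfulness and balance exclude symmetry \cite{KOT}, and our auction is indeed asymmetric.
When valuations over the alternatives are bounded but otherwise unrestricted, every neutral truthful balanced mechanism ignores some bidder \cite{NS}.
An auction that ignores a bidder has worst-case loss $1$, and a posted price achieves $1/2$.
We know of no published deterministic truthful balanced auction whose worst-case loss tends to zero.

Three ingredients are borrowed.
Testing balance by alternating sums over the corners of a box is classical; see Walker \cite{Wal}.
The weights $1/(s-c)$ used below are, for negative $s$ and up to scale, tails of distributions with constant virtual value in the sense of Myerson \cite{Mye}.
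Using the bids of others in place of coin tosses, at the price of asymmetry, is an idea of Aggarwal et al.\ \cite{Agg}.

\section{Proof idea}\label{s:idea}
Suppose for the moment that the allocation is constant on the cells of a grid.
Let $d_i(c)$ be the alternating sum of $x_i$ over the $2^n$ cells around a corner $c$.
By truthfulness, the same sum for $p_i$ is $c_i\,d_i(c)$.
If the good is allocated and the budget is balanced, then $\sum_id_i(c)=\sum_ic_i\,d_i(c)=0$.
These two equations say that
\begin{equation}\label{e:idea}
\sum_i d_i(c)\prod_{j\ne i}\frac1{s-c_j}=0\qquad\text{identically in }s.
\end{equation}
Summing \eqref{e:idea} over the corners shows that a certain rational function is conserved as the highest bid rises.
Near the bottom of the range this function is not zero.

Only bidders close to the highest bid have $d_i(c)\ne0$.
Since the poles of the function cannot move, at least one bidder must be left behind to carry them in each stretch of length about $\eps$.
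If there are $q$ stretches, then about $q$ bidders must cross each of the first $q/2$ of them.
Taking $k$ bidders across a stretch multiplies the sizes involved by about $2^k$, so the total growth is exponential in $q^2$.
An alternating sum of probabilities over a box is at most $2^n$.
Hence $q^2=O(n)$.

The construction follows the same count.
It starts from a coarse Vickrey auction and pushes the obstruction to balance upwards, one bidder at a time, until it leaves the range of values.
This takes $q^2$ steps.
A deterministic auction can change the winner at a bid vector only once, so the changes must be made on disjoint sets.
We arrange this by reading the bids of $O(\log n)$ further bidders at each step.

\section{From the idea to the imbalance criterion}\label{s:lower}
Multiply all values and payments by $10^6\sqrt n$, so that the auction of Theorem~\ref{t:lower} becomes $\frac12$-efficient.
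Put
\[
L=160004,\qquad J=\lceil5\sqrt n\,\rceil,\qquad \delta=\frac{400^{-n}}{2n},\qquad X=\bigl(\delta\mathbb Z\cap[0,JL+1]\bigr)^n.
\]
Note that $JL+1\le10^6\sqrt n$ and that $1/\delta$ is an integer.
Assume, for a contradiction, that $\sum_ip_i$ is constant on $X$.

Let $\Delta_j$ be the forward difference of step $\delta$ in the bid of $j$.
Put $\Delta_{-i}=\prod_{j\ne i}\Delta_j$ and $d_i=\Delta_i\Delta_{-i}x_i$.
Sums over $c_j$ range over $\delta\mathbb Z\cap[0,JL+1)$.
Efficiency gives
\begin{equation}\label{e:support}
d_i(c)=0\ \text{ if }\max_jc_j\ge c_i+1,\qquad\quad \sum_id_i(c)=0\ \text{ if }\max_jc_j\ge1.
\end{equation}

A \emph{weight} is a complex function $g$ on $\delta\mathbb Z$ supported in $[0,JL+1)$.
Its norm is $\|g\|=\sum_{y\in\delta\mathbb Z}|g(y)-g(y-\delta)|$.
Then $\sup|g|\le\|g\|$, and summation by parts gives
\begin{equation}\label{e:parts}
\Bigl|\sum_yg(y)\bigl(f(y+\delta)-f(y)\bigr)\Bigr|\le\|g\|\sup|f|.
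\end{equation}

By truthfulness, $e_i=\Delta_ip_i-b_i\Delta_ix_i$ satisfies $0\le e_i\le\delta\Delta_ix_i$.
Hence $\sum_{c_i}e_i(c_i,b_{-i})\le\delta$.
Since $\sum_ip_i$ is constant, $\sum_ic_id_i(c)=-\sum_i\Delta_{-i}e_i(c)$.
Applying \eqref{e:parts} in the variables other than $i$, we get for any weights $g_1,\dots,g_n$
\begin{equation}\label{e:balance}
\Bigl|\sum_c\ \prod_jg_j(c_j)\sum_ic_i\,d_i(c)\Bigr|\le n\delta\prod_j\|g_j\|.
\end{equation}

We shall use the weights $g_s^{a,h}(y)=\one[a\le y<h]/(s-y)$, with $s$ complex.
Adding the two jumps at the ends to $\int|s-y|^{-2}dy$ gives
\begin{equation}\label{e:norm}
\|g_s^{a,h}\|\le\frac6{|\im s|},\qquad\quad \|g_s^{a,a+1}\|\le1\ \text{ if }|s-a|=4.
\end{equation}

\begin{definition}
Let $a\in[0,JL]$ be an integer and let $U\subseteq N$ have $k\ge1$ elements.
For $j\notin U$, let $g_j$ be a weight of norm at most $1$ supported in $[0,a)$.
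For integers $h$ with $a<h\le JL+1$, put
\begin{align*}
G_i^h(c_{-i})&=\prod_{j\notin U}g_j(c_j)\prod_{j\in U\setminus\{i\}}g_s^{a,h}(c_j),\\
F^h(s)&=\sum_{i\in U}\sum_{c_{-i}}G_i^h(c_{-i})\,\Delta_{-i}x_i(h,c_{-i}).
\end{align*}
The function $F=F^{a+1}$ is a \emph{flux of order $k$ at height $a$}.
Let $M(a,k)$ be the supremum of $|F(s)|$ over all such fluxes and all $s$ with $|s-a|=4$.
\end{definition}

A flux is a rational function with poles in $[a,a+1)$, and it is $O(|s|^{1-k})$ at infinity.
The maximum principle, applied to $(s-a)^{k-1}F(s)$, therefore gives
\begin{equation}\label{e:decay}
|F(s)|\le M(a,k)\,\bigl(4/|s-a|\bigr)^{k-1}\qquad\text{for }|s-a|\ge4.
\end{equation}

\begin{lemma}\label{l:basic}
We have $M(a,k)\le k$, $M(a,1)=0$ and $M(0,n)\ge4^{1-n}$.
\end{lemma}
\begin{proof}
The first claim follows from \eqref{e:parts} and \eqref{e:norm}.

If $U=\{i\}$, the flux only involves vectors in which $i$ bids $a+1$ and all others bid at most $a$.
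There $x_i=1$, so its differences vanish.

Finally take $a=0$ and $U=N$, and let $\one_S$ be the characteristic vector of $S\subseteq N$.
The sums over $c_{-i}$ telescope:
\[
\lim_{s\to\infty}s^{n-1}F(s)=\sum_{S\ne\emptyset}(-1)^{n-|S|}\sum_{i\in S}x_i(\one_S)=\sum_{S\ne\emptyset}(-1)^{n-|S|}=\pm1.
\]
The last claim now follows from \eqref{e:decay}.\qed
\end{proof}

The next lemma makes both parts of the informal argument precise: the order drops strictly, and each bidder who crosses contributes a constant factor.

\begin{lemma}\label{l:step}
If $k\ge2$ and $a+L\le JL$, then
\[
M(a,k)\le100^k\Bigl(2n\delta+\max_{2\le k'<k}200^{-k'}M(a+L,k')\Bigr),
\]
where an empty maximum is $0$.
\end{lemma}
\begin{proof}
Fix a flux $F=F^h$, where $h=a+1$, and put $h'=h+L$.
Let $s$ be nonreal with $|s-a|\le4$, and put $\rho=6/|\im s|\ge1$.

\emph{Conservation.}
Consider
\[
W(c)=\prod_{j\notin U}g_j(c_j)\Bigl(\prod_{j\in U}g_s^{a,h'}(c_j)-\prod_{j\in U}g_s^{a,h}(c_j)\Bigr).
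\]
If $W(c)\ne0$, then $\max_jc_j\ge a+1$ and $c_i<a$ for all $i\notin U$.
By \eqref{e:support}, we then have $\sum_id_i(c)=0$, and $d_i(c)=0$ for $i\notin U$.
So \eqref{e:balance}, applied to the two products in $W$, gives
\[
\Bigl|\sum_{i\in U}\sum_cW(c)(s-c_i)d_i(c)\Bigr|\le2n\delta\rho^k.
\]
For $i\in U$ and fixed $c_{-i}$, the sum over $c_i$ telescopes to
\[
G_i^{h'}\Delta_{-i}x_i(h',c_{-i})-G_i^{h}\Delta_{-i}x_i(h,c_{-i})-\bigl(G_i^{h'}-G_i^h\bigr)\Delta_{-i}x_i(a,c_{-i}).
\]
The last term is zero: if $G_i^{h'}\ne G_i^h$, some other bid is at least $a+1$, and $i$ cannot win by bidding $a$.
Hence
\[
|F^{h'}(s)-F(s)|\le2n\delta\rho^k.
\]

\emph{Leaving bidders behind.}
In $F^{h'}$, substitute $g_s^{a,h'}=g_s^{a,a+L}+g_s^{a+L,h'}$ and expand.
Group the terms by the set $U'$ consisting of $i$ and the bidders who receive the second summand.
This gives $F^{h'}=\sum_{\emptyset\ne U'\subseteq U}F_{U'}$.

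Let $k'=|U'|$.
For the fixed $s$, the weight $g_s^{a,a+L}/\rho$ has norm at most $1$ and is supported below $a+L$.
So $F_{U'}(s)$ is $\rho^{k-k'}$ times the value at $s$ of some flux of order $k'$ at height $a+L$.
It vanishes if $k'=1$.
For $k'\ge2$ we have $\bigl(4/(L-4)\bigr)^{k'-1}=200^{2-2k'}\le200^{-k'}$.
By \eqref{e:decay},
\begin{equation}\label{e:E}
|F(s)-F_U(s)|\le\rho^kA,\qquad A=2n\delta+2^k\max_{2\le k'<k}200^{-k'}M(a+L,k').
\end{equation}

\emph{Removing the term $F_U$.}
This term is itself a flux at height $a+L$, so it has no pole in $|s-a|\le4$.
Translate the variable $s$ so that $a=0$.
The function $E=F-F_U$ is analytic on the annulus $2\le|s|\le4$.
On its inner circle $|s^2-4|=4|\im s|$, and on its outer circle $|s^2-16|=8|\im s|$.
By \eqref{e:E}, on both circles
\[
\bigl|E(s)(s^2-4)^k(s^2-16)^k\bigr|\le960^kA.
\]
By the maximum principle this also holds on $|s|=3$, where it gives $|E|\le(960/35)^kA\le28^kA$.
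Since $F$ vanishes at infinity and $F_U$ is analytic in the disc, Cauchy's formula gives, for $|s|=4$,
\[
|F(s)|=\frac1{2\pi}\Bigl|\oint_{|\zeta|=3}\frac{E(\zeta)}{s-\zeta}\,d\zeta\Bigr|\le3\cdot28^kA.
\]
The lemma follows, because $3\cdot56^k\le100^k$ for $k\ge2$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:lower}]
Put $\mu(a,k)=100^{-k}M(a,k)\le1$.
Lemma~\ref{l:step} reads
\[
\mu(a,k)\le2n\delta+\max_{2\le k'<k}2^{-k'}\mu(a+L,k').
\]
Iterate this $J$ times, starting from $(0,n)$.
The successive orders are distinct positive integers, so $J$ of them add up to at least $J^2/2$.
Therefore
\[
\mu(0,n)\le4n\delta+2^{-J^2/2}<3\cdot400^{-n}.
\]
But Lemma~\ref{l:basic} gives $\mu(0,n)\ge4\cdot400^{-n}$.\qed
\end{proof}

\section{Example: repairing a coarse Vickrey auction}\label{s:example}
We turn to Theorem~\ref{t:upper}.
In a \emph{threshold auction} exactly one bidder wins, and $i$ wins if and only if $b_i$ reaches a possibly infinite threshold that depends on $b_{-i}$.
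The \emph{price} $R(b)$ is the threshold of the winner.
Charging this price and giving each bidder a rebate $h_i(b_{-i})$ is truthful.
So the rebates can be chosen to balance the budget exactly when $R\equiv0$.

Fix an integer $q\ge1$ and, by Bertrand's postulate, a prime $P$ with $2q+3\le P\le4q+6$.
Put $K=P-2$ and $H=(q+1)K$, and rescale the values to $[0,H]$.
Give each bidder a \emph{class} in $\{0,\dots,2q\}$, nondecreasing in her index.
For a bidder $j$ of class $m$, put
\[
\theta_j(0)=0,\qquad \theta_j(\ell)=\ell K+m\quad(1\le\ell\le q),\qquad\theta_j(q+1)=\infty.
\]
She has \emph{rank} $\ell$ if $\theta_j(\ell)\le b_j<\theta_j(\ell+1)$.
Her bid then lies in $[\ell K,(\ell+2)K]$.
So any auction whose winner has the highest rank is $2K$-efficient, which means $\eps=2/(q+1)$ on the original scale.

The \emph{coarse auction} chooses the bidder of smallest index among those of highest rank.
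Bidder $i$ wins it with rank $\ell$ exactly when
\[
Y_{i,\ell}=\prod_{j<i}[\theta_j(\ell)]_j\prod_{j>i}[\theta_j(\ell+1)]_j
\]
equals $1$.
Put $V_{\ell,i}=\prod_{j\le i}[\theta_j(\ell)]_j\prod_{j>i}[\theta_j(\ell+1)]_j$.
The price of the coarse auction is
\begin{equation}\label{e:R0}
\begin{split}
R_0&=\sum_i\sum_{\ell=1}^q\theta_i(\ell)\,\one[b_i\ge\theta_i(\ell)]\,(Y_{i,\ell}-Y_{i,\ell-1})\\
&\equiv-\sum_i\sum_{\ell=1}^q\theta_i(\ell)\,(V_{\ell,i}-V_{\ell-1,i-1}).
\end{split}
\end{equation}
Here $V_{\ell-1,0}=V_{\ell,n}$, while $V_{0,i}=0$ for $i\ge1$ and $V_{q,i}\equiv0$ for $i<n$.
What remains is an integer combination of $V_{q,n}$ and the $V_{\ell,i}$ with $1\le\ell<q$ and $1\le i\le n$.
Its coefficients are at most $2H$ in absolute value.

Each remaining box has the form $\prod_j[c_j]_j$, and we call its corner $c$ an \emph{origin}.
There are at most $nq$ origins, and any two are comparable coordinatewise.

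\begin{definition}
A \emph{concession} at rank $\ell\in\{1,\dots,q\}$ consists of the following data.
\begin{itemize}
\item A \emph{donor} $B$ and a \emph{receiver} $A>B$. We write $u=\theta_B(\ell)$ and $w=\theta_A(\ell+1)$.
\item Integers $y\in[u,\ell K+2q]$ and $z\in[\theta_A(\ell),\ell K+2q]$.
\item A set $\Omega$ of bids of the other bidders, on which all of them have rank at most $\ell$ and those before $B$ have rank below $\ell$.
\end{itemize}
Its \emph{region} is given by $u\le b_B<y$, $z\le b_A<w$ and $\Omega$.
\end{definition}

On the region, both $A$ and $B$ have the highest rank, and the coarse auction chooses $B$.
Making the concession means choosing $A$ there instead.

\begin{lemma}\label{l:concession}
Making finitely many concessions with pairwise disjoint regions yields a threshold auction whose winner has the highest rank.
Its price is $R_0$ plus, for each concession, the function
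\begin{equation}\label{e:rho}
\begin{split}
\rho=\one_\Omega\,\Bigl(&\one[z\le b_A<w]\,\bigl(y\one[b_B\ge y]-u\one[b_B\ge u]\bigr)\\
+\ &\one[u\le b_B<y]\,\bigl(z\one[b_A\ge z]-w\one[b_A\ge w]\bigr)\Bigr).
\end{split}
\end{equation}
With $E(v,v')=(v-v')[v]_A[v']_B$, we have $\rho\equiv\one_\Omega\,\Gamma_B(y)$, where
\begin{equation}\label{e:Gamma}
\Gamma_B(y)=E(z,u)-E(z,y)-E(w,u)+E(w,y).
\end{equation}
If $w=\infty$, the terms $w\one[b_A\ge w]$ and $E(w,\cdot)$ are omitted.
\end{lemma}
\begin{proof}
Fix $i$ and $b_{-i}$, let $\ell$ be the highest rank among the other bidders, and vary $b_i$.
Only regions in which $i$ is the donor or the receiver affect whether she wins.

If the line meets a region with donor $i$, her coarse threshold is $\theta_i(\ell)$, and the intersection is $[\theta_i(\ell),y)$.
If it meets a region with receiver $i$, her coarse threshold is $\theta_i(\ell+1)$, and the intersection is $[z,\theta_i(\ell+1))\cap[0,H]$.
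The two cases exclude each other, and two regions of the same kind would overlap.
So at most one concession affects the line, and it moves the threshold to $y$ or to $z$.
This proves \eqref{e:rho}.

Adding constants to the factors turns the large bracket of \eqref{e:rho} into
\[
\bigl([w]_A-[z]_A\bigr)\bigl(u[u]_B-y[y]_B\bigr)+\bigl([y]_B-[u]_B\bigr)\bigl(w[w]_A-z[z]_A\bigr),
\]
which expands to \eqref{e:Gamma}.\qed
\end{proof}

As an example, take $q=1$ and two bidders of classes $0$ and $1$.
Then \eqref{e:R0} gives $R_0\equiv-[K]_1[K+1]_2$.
The concession from $1$ to $2$ with $y=z=K+1$ has $\rho\equiv[K]_1[K+1]_2$, so it makes the price decomposable.
The resulting allocation is that of a sale from $1$ to $2$ at the posted price $K+1$.

For $q>1$, a concession that cancels one term creates the higher terms $E(w,\cdot)$, and these have to be cancelled in turn.

\section{Application to the general case}\label{s:general}
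Put $q=\lfloor\gamma\sqrt{n/\log n}\rfloor$, where $\gamma$ is a small absolute constant, and let $n$ be large.
The constants hidden in $O(\cdot)$ do not depend on $\gamma$.
This section proves the following.

\begin{proposition}\label{p:balance}
There are an assignment of classes and a finite family of concessions with pairwise disjoint regions whose price $R$ is decomposable.
\end{proposition}

\subsection{The roles of the bidders}
A \emph{step} is a pair $(\ell,m)$ with $1\le\ell\le q$ and $2\ell\le m\le2q$.
There are $q^2$ steps.
They are ordered by increasing $\ell$ and, for fixed $\ell$, by decreasing $m$, so the last one is $(q,2q)$.
When $m<2\ell$, the symbol $(\ell,m)$ stands for the step $(\ell+1,2q)$.

Put $r=\lceil5\log_2n\rceil$ and $t=4r$.
Each step $(\ell,m)$ has three groups of $t$ bidders of its own, called \emph{tags}:
an \emph{outer} group and a first \emph{inner} group in class $m$, and a second inner group in class $m-1$.
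Each class consists of one bidder called its \emph{head}, followed by its tags in the order of their steps.
All remaining bidders are \emph{spectators}. They belong to class $0$ and precede its head.
For small $\gamma$, the number of heads and tags is
\begin{equation}\label{e:team}
2q+1+3tq^2\le n/100-2.
\end{equation}

Split each outer group into two halves of size $2r$.
A \emph{codeword} is an $r$-element subset of one half.
Since $\binom{2r}r\ge n^5$, we can reserve $n^3$ codewords in each half for each origin, with no codeword reserved twice.

\subsection{Tokens}
We maintain an expression of the price, up to a decomposable function, as a sum of terms of the following kind.
At a given step, a tag is \emph{pending} if she belongs to that step or a later one.

\begin{definition}
A \emph{token} for step $(\ell,m)$, with origin $c$, is a function $\kappa\prod_j\one[b_j\in I_j]$ together with one \emph{representative} from each class $m'\ge2\ell-2$, subject to four conditions.
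\begin{itemize}
\item[\textup{(T1)}] Each representative is a head or a tag, precedes the pending tags of her class, and has an interval $[0,z_{m'})$. Here
\[
z_{m'}=(\ell+1)K+m'\ \text{ for }m'>m,\qquad z_{m'}=\ell K+m'\ \text{ for }m'\le m-2.
\]
The numbers $z_m$ and $z_{m-1}$ are distinct integers, and $\ell K+m'\le z_{m'}\le\ell K+2q$ for $m'\in\{m,m-1\}$.
\item[\textup{(T2)}] $I_j\subseteq[0,\theta_j(\ell+1))$ for all $j$, and $I_j\subseteq[0,\theta_j(\ell))$ for all $j$ before the representative of class $m-1$.
\item[\textup{(T3)}] Spectators and pending tags have $I_j=[0,c_j)$. Each outer group has a codeword reserved for $c$ such that the tags of the group outside it have $I_j=[0,c_j)$ and are not representatives.
\item[\textup{(T4)}] The integer $\kappa$ has $|\kappa|\le2q$ and is a multiple of $\gcd\bigl(d,\binom{P-1}{e-1}\bigr)$, where $d=|z_m-z_{m-1}|$ and $e=\min(z_m,z_{m-1})-z_{m-2}$.
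\end{itemize}
\end{definition}

A bidder with interval $[0,\theta_j(\ell+1))$ is called \emph{lifted}.
The purpose of step $(\ell,m)$ is to obtain a lifted representative of class $m$.
The divisibility in (T4) is automatic if $d=1$ or $e=1$.

Each box $\pm V_{\ell,i}$ of an origin is a token, with the heads as representatives and $d=1$.
Its step is $(\ell,m)$, where $m$ is the class of $i$.
By \eqref{e:R0}, $R_0$ is therefore equivalent to a sum of tokens, at most $2H$ for each origin.

\subsection{Processing one token}
Fix a token for step $(\ell,m)$ with origin $c$.
For a group $T$ of this step and $C\subseteq T$, put
\[
\pi_C=\prod_{j\in C}\one[c_j\le b_j<\theta_j(\ell+1)]\prod_{j\in T\setminus C}[c_j]_j.
\]
These functions have disjoint supports, and the token contains the factor $\pi_\emptyset$.
For $j\notin C$, the sum $\pi_C+\pi_{C\cup\{j\}}$ is a box in which $j$ is lifted.
We call it an \emph{edge}, as it corresponds to an edge of the cube of subsets of $T$.
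Following a shortest path in this cube shows that
\begin{equation}\label{e:path}
\pi_C-(-1)^{|C|+|D|}\pi_D\ \text{ is a signed sum of at most $t$ edges.}
\end{equation}

A concession can be made only once and only with a positive sign.
The inner groups remove both restrictions.
We identify their subsets, and write $\pi$ for the first inner group and $\pi'$ for the second.

\begin{lemma}\label{l:inner}
Given at most $12q$ signs $\sigma_1,\sigma_2,\dots$, there are indicators $\omega_1,\omega_2,\dots$ of pairwise disjoint sets, each a sum of at most five products $\pi_C\pi'_D$, with the following property.
Each $\omega_a-\sigma_a\pi_\emptyset\pi'_\emptyset$ is a signed sum of at most $2t^2$ products of an edge of the first group with an edge of the second.
\end{lemma}
\begin{proof}
Give each index its own odd set $C$ and its own nonempty even set $D$.
For a negative sign take
\[
\pi_\emptyset\pi'_C+\pi_C\pi'_C+\pi_C\pi'_\emptyset=-\pi_\emptyset\pi'_\emptyset+(\pi_\emptyset+\pi_C)(\pi'_\emptyset+\pi'_C).
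\]
For a positive sign take
\begin{multline*}
\pi_\emptyset\pi'_D+\pi_C\pi'_D+\pi_C\pi'_C+\pi_D\pi'_C+\pi_D\pi'_\emptyset\\
=\pi_\emptyset\pi'_\emptyset+(\pi_\emptyset+\pi_C)(\pi'_D-\pi'_\emptyset)+(\pi_C+\pi_D)(\pi'_C+\pi'_\emptyset).
\end{multline*}
No product on a left side is used twice, and \eqref{e:path} applies to every bracket.\qed
\end{proof}

\begin{lemma}\label{l:token}
Let $\tau$ be a token for step $(\ell,m)$.
Let $C$ be a codeword of the outer group of this step, reserved for the origin of $\tau$, and fix a shortest path from $\emptyset$ to $C$.
There are at most $12q$ concessions with pairwise disjoint regions such that $\tau+\sum\rho\equiv0$ at the last step, and otherwise $\tau+\sum\rho$ is equivalent to the sum of
\begin{itemize}
\item[\textup{(a)}] one token for step $(\ell,m-1)$ for each edge of the path, having that edge as its factor on the outer group, and
\item[\textup{(b)}] $O(q^2t^2)$ tokens for steps $(\ell,m-1)$ and $(\ell,m-2)$.
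\end{itemize}
The new tokens have the same origin as $\tau$.
The regions and the tokens \textup{(b)} have the factor $\pi_C$ on the outer group.
In the regions and in all new tokens, only representatives of $\tau$ and tags of this step change their intervals.
Each new representative is the tag lifted by an edge.
\end{lemma}
\begin{proof}
Let $A$, $A'$ and $A''$ be the representatives of classes $m$, $m-1$ and $m-2$.
Write $z=z_m$, $z'=z_{m-1}$, $z''=z_{m-2}$ and $w=\theta_A(\ell+1)$.
Suppose first that $\ell<q$. Then $w-z''=K+2=P$.

\emph{The outer group.}
Along the path, $\pi_\emptyset$ equals $(-1)^r\pi_C$ plus an alternating sum of edges.
Substitute this in $\tau$.
In each edge term, let the lifted tag replace $A$ as the representative of class $m$.
The result is a token for step $(\ell,m-1)$: its new value of $e$ is $1$, because $A''$ is still at $z''$.
These are the tokens (a).
The remaining term is
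\[
\hat\tau=\hat\kappa\,[z]_A[z']_{A'}[z'']_{A''}\,\pi_\emptyset\pi'_\emptyset\,\Pi,\qquad\hat\kappa=\pm\kappa.
\]
Here $\pi_\emptyset\pi'_\emptyset$ is the factor of the inner groups, and $\Pi$, which includes $\pi_C$, is that of all other bidders.

\emph{The arithmetic.}
Since $P$ is prime and $1\le e<P$, the number $f=\binom Pe/P$ is an integer.
It satisfies
\[
ef=\binom{P-1}{e-1},\qquad (P-e)f=\binom{P-1}{e}.
\]
By (T4), there is an integer $\nu$ with $\hat\kappa=\nu\binom{P-1}{e-1}$ modulo $d$.
Let $\beta\in[0,d)$ be the residue of $\nu f$ modulo $d$.
Since $z-z''=e$ and $w-z=P-e$ modulo $d$, we obtain
\begin{equation}\label{e:arith}
\hat\kappa=\alpha(z-z')+\beta(z-z''),\qquad \gcd\Bigl(d,\tbinom{P-1}e\Bigr)\ \Big|\ \beta(w-z),
\end{equation}
for some integer $\alpha$.
As $d$, $|\hat\kappa|$ and $z-z''$ are at most $2q$, we have $|\alpha|\le4q$ and $\beta\le2q$.

For a donor $B$ and the receiver $A$, formula \eqref{e:Gamma} gives
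\[
\Gamma_B(z)-\Gamma_B(y)=(z-y)[z]_A[y]_B-(w-y)[w]_A[y]_B+(w-z)[w]_A[z]_B.
\]
Use this with $(B,y)=(A',z')$ and with $(B,y)=(A'',z'')$.
By \eqref{e:arith},
\begin{equation}\label{e:move}
\begin{split}
\hat\kappa\,[z]_A[z']_{A'}[z'']_{A''}={}&\alpha\bigl(\Gamma_{A'}(z)-\Gamma_{A'}(z')\bigr)[z'']_{A''}\\
&+\beta\bigl(\Gamma_{A''}(z)-\Gamma_{A''}(z'')\bigr)[z']_{A'}\\
&+\bigl(\alpha(w-z')+\beta(w-z'')\bigr)[w]_A[z']_{A'}[z'']_{A''}\\
&-\alpha(w-z)[w]_A[z]_{A'}[z'']_{A''}\\
&-\beta(w-z)[w]_A[z']_{A'}[z]_{A''}.
\end{split}
\end{equation}
Multiply this identity by $\pi_\emptyset\pi'_\emptyset\Pi$.

In the last three lines $A$ is lifted, so they have the shape required at step $(\ell,m-1)$.
In the first two of these lines the new value of $e$ is $1$.
In the last line, $d$ is unchanged and $e$ increases by $1$, so \eqref{e:arith} gives the divisibility in (T4).
(If $m=2\ell$, the next step is $(\ell+1,2q)$, where $d=1$.)
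The coefficients are $O(q^2)$, so the three lines split into $O(q^2)$ tokens.

\emph{The concessions.}
The first two lines of \eqref{e:move} have the form $-\sum_a\sigma_a\Phi_a$, with at most $12q$ signs $\sigma_a$.
Each $\Phi_a$ is one expression $\Gamma_B(y)$ times the factor of the third representative.
Take $\omega_a$ from Lemma~\ref{l:inner}.
Make the concession with these $B$, $y$, $A$ and $z$, letting $\one_\Omega$ be the product of $\omega_a$, $\Pi$ and the factor of the third representative.
The conditions on $\Omega$ hold by (T2), and because all tags of this step come after $A'$ by (T1).
The regions are disjoint because the $\omega_a$ have disjoint supports.

By Lemma~\ref{l:concession}, these concessions add $\sum_a\Phi_a\omega_a\Pi$ to the price, up to a decomposable function.
This cancels the first two lines and leaves
\[
\sum_a\Phi_a\,(\omega_a-\sigma_a\pi_\emptyset\pi'_\emptyset)\,\Pi.
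\]
That is a combination of $O(qt^2)$ boxes with integer coefficients $O(q)$.
Each box has a lifted tag in both inner groups.
Make these two tags the representatives of classes $m$ and $m-1$.
The bidder $A''$ is at $z''$ or at $z$, and the earlier classes are untouched.
So each box, with either sign, is a token for step $(\ell,m-2)$ with $e=1$.
This gives $O(q^2t^2)$ tokens.

In all new tokens, every changed interval lies in $[0,\theta_j(\ell+1))$, and no bidder before $A''$ is changed. Hence (T2) persists.
So does (T3), since the only outer tags changed are representatives of $\tau$ or members of $C$.
New representatives precede the tags of later steps in their class, as (T1) requires.

At the last step, $w=\infty$ and we make the same choices.
The last three lines of \eqref{e:move} are then absent.
Every edge contains a factor $[\infty]_j=1$, so all other remaining terms are decomposable.\qed
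\end{proof}

\subsection{Processing all tokens}
The number of tokens may grow exponentially, while there are only polynomially many codewords.
Many tokens must therefore share a codeword.

Two tokens with the same step and origin are \emph{separated} if they give disjoint intervals to some bidder who is neither pending nor a representative in either of them.
By Lemma~\ref{l:token}, such a bidder keeps her interval and her status in all descendants.
A \emph{layer} is a set of pairwise separated tokens with the same step and origin.

\begin{proof}[of Proposition~\ref{p:balance}]
Start with the tokens of $R_0$, each in a layer of its own, and go through the steps in order.
At each step, arrange the layers of each origin in pairs, with at most one left over.
Give the layers distinct codewords reserved for their origin, taking the two codewords of a pair from different halves.
Apply Lemma~\ref{l:token} to every token, using the codeword of its layer and one fixed path for each layer.

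\emph{There are enough codewords.}
Fix an origin and a step.
The two paths of a pair meet only at $\emptyset$, so together they form a simple path in the cube.
Colour its edges alternately with two colours.
We claim that the tokens (a) of one colour form a layer.
Two tokens on the same edge descend from separated tokens.
Two different edges of the same colour have no common vertex, so some coordinate is fixed in both, with different values.
The corresponding tag has the intervals $[0,c_j)$ and $[c_j,\theta_j(\ell+1))$, and she separates the tokens.

Thus a pair of layers produces two layers of tokens (a).
An unpaired layer also produces at most two.

Now consider the tokens (b).
If two of them have the same step and different parents, they are separated.
Indeed, either the parents lie in one layer, or they have different codewords.
Number the tokens (b) of each parent, and collect those with the same number and the same step.
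This arranges all tokens (b) of the origin in $O(q^2t^2)$ layers, however many parents there were.

So each step increases the number of unprocessed layers of an origin by only $O(q^2t^2)$.
That number always stays below $2H+O(q^4t^2)\le n^3$, and the reserved codewords suffice.

\emph{The regions are disjoint.}
For two concessions from one token, this is part of Lemma~\ref{l:token}.
For two tokens of one layer, it follows from separation.

Otherwise, order the two concessions so that their origins satisfy $c\le c'$ coordinatewise.
If $c=c'$, let the step of the second be no earlier than that of the first.
Let $T$ be the outer group of the second step, and $C'\subset T$ the codeword of the second concession.

In the first region, all tags of $T$ outside some codeword $C\ne C'$ have the interval $[0,c_j)$.
If $T$ belongs to a later step than the first concession, this holds because its tags are pending.
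If it belongs to the same step, take for $C$ the codeword of the first concession.
If it belongs to an earlier step, then $c\ne c'$, and (T3) supplies $C$.

As $|C|=|C'|$, there is a tag $j\in C'\setminus C$.
She bids less than $c_j\le c'_j$ in the first region, and at least $c'_j$ in the second.

Lemma~\ref{l:concession} therefore applies to the whole family.
No token remains after the last step, so $R=R_0+\sum\rho\equiv0$.\qed
\end{proof}

\section{Application to the rebates}\label{s:rebates}
For individual rationality it remains to decompose $R$ into nonnegative terms.
Each bidder will receive roughly $1/n$ of the price that would be charged without her, as in the rules of Bailey \cite{Bai} and Cavallo \cite{Cav}.
We need four properties of $R$.

\begin{lemma}\label{l:props}
The price constructed in Section~\ref{s:general} satisfies the following.
\begin{itemize}
\item[\textup{(i)}] $R$ does not change when a bid moves within rank $0$. If all bidders other than $1$ have rank $0$, then $R(b)=0$. Otherwise $R(b)\ge K$.
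\item[\textup{(ii)}] If $b'\le b$ coordinatewise, then $0\le R(b')\le5R(b)$.
\item[\textup{(iii)}] Order the spectators by decreasing rank and then by increasing index. Then $R$ depends on their bids only through the identities and ranks of the first two.
\item[\textup{(iv)}] $R$ is a linear combination of boxes whose coefficients have total absolute value at most $2^{n/50}$. In each box, at least $0.98n$ factors have the form $[y]_j$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Every nonzero endpoint used for a bidder $j$ is at least $\theta_j(1)\ge K$.
A bidder wins with a zero bid exactly when she is bidder $1$ and all others have rank $0$.

(ii) By $2K$-efficiency, the threshold of the winner $i$ is within $2K$ of $\max_{j\ne i}b_j$.
It is also at most $b_i$.
Hence $R(b)$ is within $2K$ of the second highest bid, and $R(b')\le R(b)+4K$.
By (i), either $R(b)\ge K$ or $R(b)=R(b')=0$.

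(iii) In this order, extended to all bidders, the first two determine $R_0$.
Each $\rho$ depends on the spectators only through the product of their factors $[c_j]_j$, for an origin $c$.
By the form of $V_{\ell,i}$, this product is determined by the first spectator and her rank.

(iv) Each token has $n^{O(1)}$ children and there are $q^2$ steps, so there are $n^{O(q^2)}$ concessions.
Expanding \eqref{e:R0} and \eqref{e:rho} into boxes gives coefficients of total size $n^{O(q^2)}$, which is at most $2^{n/50}$ for small $\gamma$.
In each box, all spectators but at most one have a factor $[y]_j$. Now use \eqref{e:team}.\qed
\end{proof}

\begin{proposition}\label{p:rebates}
The price $R$ is a sum $\sum_ih_i(b_{-i})$ with every $h_i\ge0$.
\end{proposition}
\begin{proof}
Let $Z_j$ be the operator that sets $b_j=0$.
Differentiating $\prod_j(1-sZ_j)R$ with respect to $s$ gives $R=\sum_if_i+Q$, where
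\[
f_i=\int_0^{1/3}Z_i\prod_{j\ne i}(1-sZ_j)R\ ds,\qquad Q=\prod_j\bigl(1-\tfrac13Z_j\bigr)R.
\]
The function $f_i$ does not depend on $b_i$.

\emph{The main term.}
Fix $i$ and $b$, and put $R^*=R(0,b_{-i})$.
For $S\subseteq N\setminus\{i\}$, let $G(S)$ be the price when all bids outside $S$ are set to zero.
By (ii), $|G(S)-R^*|\le4R^*$.

We compute $G$ by a decision tree with questions of the form ``is $j\in S$?'', for $j\ne i$.
Ask about all heads and tags.
Then ask about the spectators of positive rank in $b$, in the order of (iii), until two answers are positive.
By \eqref{e:team}, each path has at most $k=n/100$ positive answers.

The integrand is $\sum_S(-s)^{n-1-|S|}G(S)$.
A leaf with $y$ positive and $z$ negative answers enters it with the coefficient $(-s)^z(1-s)^{n-1-y-z}$.
These coefficients add up to $(1-s)^{n-1}$.
The numbers $\bigl(\frac{1-2s}{1-s}\bigr)^y\bigl(\frac s{1-s}\bigr)^z$ add up to $1$ over the leaves.
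So the absolute values of the coefficients add up to at most
\[
(1-s)^{n-1}(1-2s)^{-k}\le(1-s)^{n-1-3k}\qquad(0\le s\le1/3).
\]
The leaf with only positive answers has value $R^*$ and coefficient at least $(1-s)^{n-1}$.
Hence the integrand differs from $R^*(1-s)^{n-1}$ by at most $4R^*\bigl((1-s)^{n-1-3k}-(1-s)^{n-1}\bigr)$.
Integrating,
\begin{equation}\label{e:main}
f_i(b)\ge R^*\Bigl(\frac{1-(2/3)^n}n-\frac4{n-3k}+\frac4n\Bigr)\ge\frac{R^*}{2n}.
\end{equation}

\emph{The remainder.}
Let $\Lambda_j$ average a function over the two values $b_j\in\{0,H\}$.
Since $R$ is decomposable, $\prod_j(1-\Lambda_j)R=0$.
By telescoping, $Q=\sum_ig_i$, where
\[
g_i=\Bigl(\prod_{j<i}(1-\Lambda_j)\Bigr)\bigl(\Lambda_i-\tfrac13Z_i\bigr)\Bigl(\prod_{j>i}\bigl(1-\tfrac13Z_j\bigr)\Bigr)R
\]
does not depend on $b_i$.
Each one-variable operator in this formula maps the indicator of an interval to a function bounded by $1$ in absolute value.
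It maps a factor $[y]_j$ to a function bounded by $2/3$.
By (iv),
\[
|g_i|\le2^{n/50}(2/3)^{0.98n}\le2^{-n/2}.
\]

Finally put
\[
h_i(b)=f_i(b)+g_i(b)-g_i(b_1,0,\dots,0).
\]
This does not depend on $b_i$.
By (i), $Q(b_1,0,\dots,0)=0$, so $\sum_ih_i=R$.

If $R^*=0$, all bidders other than $1$ and $i$ have rank $0$.
Like $R$, the function $g_i$ does not change when a bid moves within rank $0$.
So the last two terms of $h_i$ cancel, and $h_i\ge0$ by \eqref{e:main}.
If $R^*>0$, then $h_i\ge K/(2n)-2\cdot2^{-n/2}>0$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:upper}]
For large $n$, take the threshold auction of Proposition~\ref{p:balance} with the rebates of Proposition~\ref{p:rebates}, and rescale to $[0,1]$.
It is deterministic, truthful and balanced.
It is individually rational because the price is at most the winner's bid and the rebates are nonnegative.
Its winner has the highest rank, so it is $\eps$-efficient with
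\[
\eps=\frac2{q+1}\le\frac2\gamma\sqrt{\frac{\log n}n}.
\]
For the finitely many remaining $n$, give the good to bidder $1$ for free and enlarge $C$.\qed
\end{proof}

\section{Conclusions}
For one good and values in $[0,1]$, the imbalance of the Vickrey auction is shared by every truthful auction whose outcome is always within a small multiple of $1/\sqrt n$ of the best one.
It can be avoided once the tolerance is a large multiple of $\sqrt{(\log n)/n}$.
When the guarantee has to hold at every draw, allowing lotteries or giving up individual rationality therefore gains at most a factor $O(\sqrt{\log n})$.

We have not closed this remaining gap.
The logarithm comes from the $O(\log n)$ tags used at each step, whereas the lower bound charges only a constant for each step.
We have also made no attempt to optimize the constants, and we do not claim that the auction can be computed efficiently.
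The corresponding question for several goods remains open.

\end{document}
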